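# A Polylogarithmic Proximal Algorithm and a Lower Bound for (A, η)-Accretive Inclusions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a set-valued inclusion with an $(A,\eta)$-accretive mapping in a $q$-uniformly smooth space of fixed finite dimension $d$. Suppose that the usual Lipschitz and strong accretivity assumptions hold for the single-valued data, that the operator of the inclusion is $\eta$-accretive, and that a solution lies in a known ball. Then a randomized proximal algorithm finds an $\varepsilon$-solution with $(\log(1/\varepsilon))^{2d+1+o(1)}$ evaluations, without any contraction condition. Conversely, for small $\varepsilon$, every randomized algorithm that learns the data and $\eta$ by evaluation needs $\Omega((\log(1/\varepsilon))^d)$ evaluations in the worst case. This holds even for strongly $\eta$-monotone equations in which $\eta(x,y)$ has arbitrarily small relative distance from $x-y$.

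## 1. Introduction

Huang and Fang [1], Fang et al. [2], and Lan et al. [3] extended the resolvent technique to operators that are monotone or accretive with respect to a kernel $\eta(x,y)$, which takes the place of $x-y$. Verma [4] adapted the proximal point algorithm [5] to this setting. Li et al. [6] then proposed an Ishikawa-hybrid version for mixed inclusions with an $(A,\eta)$-accretive mapping. Their analysis assumes an inequality between the constants which makes a fixed point mapping contractive, and their rate degenerates as this inequality becomes tight. It leaves open how fast such inclusions can be solved on the strength of $\eta$-accretivity alone.

For classical kernels much is known in dimension $d$. Cutting-plane methods reach accuracy $\varepsilon$ with a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$. See Huang et al. [7] for Euclidean contractions, and Anagnostides et al. [8] and Soleymani et al. [9] for problems satisfying the Minty condition. For $\ell_p$-contractions, nested bisection gives bounds of the type $\log^d(1/\varepsilon)$ [10, 11], which Chen et al. [12] and Haslebacher et al. [13] replaced by polynomial query bounds. These methods use the geometry of the norm, or a half-space containing a solution, and a general kernel supplies neither. For arbitrary Lipschitz fixed point problems with $d\ge2$, the cost is a power of $1/\varepsilon$ [14].

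We show that $\eta$-accretive problems lie strictly between these two cases. They reduce to the class of *sectorial* equations defined in Section 2. For every sector constant $K>1$, fixed $d$, and small $\varepsilon$, the randomized evaluation complexity of this class lies between
$$
\frac12\Big(\frac{\log_2(1/\varepsilon)}{21d}\Big)^{d}-1
\qquad\text{and}\qquad
\big(\log(1/\varepsilon)\big)^{2d+o(1)} \tag{1.1}
$$
(Theorems 4.4 and 5.1). The value $K=1$ is the monotone case. Thus polylogarithmic cost survives for general kernels, but the slightest angular relaxation of monotonicity forces the exponent to grow linearly with $d$. The reduction from the inclusion of [6] costs one more logarithm (Theorem 4.5). We know of no earlier bound of either kind for this class. We do not determine the exact exponent.

Measuring a graph through the mappings $F+tI$, as in Section 4, goes back to Minty's parametrization; see Alberti and Ambrosio [15]. The closest precedent for Section 5 is the two-dimensional lower bound for Tarski fixed points of Etessami et al. [16], in which each step of an outer binary search requires a new inner search.

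## 2. Preliminaries

Let $(X,\|\cdot\|)$ be a real $q$-uniformly smooth Banach space of dimension $d<\infty$, where $q>1$. Its duality mapping satisfies $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$. By John's theorem, we identify $X$ with $\mathbb R^d$ so that $|x|\le\|x\|\le\sqrt d\,|x|$, where $|\cdot|$ is the Euclidean norm. The symbol $\Delta$ denotes the difference of a quantity at two points. We use Rademacher's theorem and the area formula [17]. We also use the fact that a bi-Lipschitz mapping of $\mathbb R^d$ into itself is onto, by invariance of domain.

**Definition 2.1.** Let $\eta:X\times X\to X$. A set-valued mapping $T$ is *$\sigma$-strongly $\eta$-accretive*, where $\sigma>0$, if
$$
\langle v_1-v_2,J_q(\eta(y_1,y_2))\rangle\ge\sigma\|y_1-y_2\|^q,\qquad v_i\in T(y_i). \tag{2.1}
$$
It is *$\eta$-accretive* if (2.1) holds with $\sigma=0$. It is *$(A,\eta)$-accretive* with constant $m\ge0$ if (2.1) holds with $\sigma=-m$ and $(A+\rho T)(X)=X$ for all $\rho>0$. We omit $\eta$ when $\eta(x,y)=x-y$, and say *monotone* in the Euclidean case with $q=2$.

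Given $u\in X$, the problem of [6] is to find $x\in X$ such that
$$
u\in N(Q(x),g(x))+M(Q(x)). \tag{2.2}
$$
An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of an exact solution for some right-hand side $u'$ with $\|u'-u\|\le\varepsilon$. We assume the following.

**(H1)** $\|\eta(x,y)\|\le\tau\|x-y\|$; $A$ is $r$-strongly $\eta$-accretive and $\alpha$-Lipschitz; $Q$ is $\gamma$-strongly accretive and $\chi$-Lipschitz; $N$ and $g$ are Lipschitz; and $M$ is $(A,\eta)$-accretive with constant $m$.

**(H2)** The operator $T(y)=N(y,g(Q^{-1}y))+M(y)-u$ is $\eta$-accretive.

Here $Q$ is invertible because it is bi-Lipschitz.

*Remark 2.2.* Hypothesis (H2) is weaker than the cocoercivity and contraction conditions of [6]. Read condition (3.2) there with $\alpha^q\chi^q$ in place of $\alpha^q$, as estimate (3.6) there requires. With $y=Q(x)$, estimates (3.6)–(3.8) of [6] give $\|\Delta A(y)-\rho\Delta N\|\le\ell_0\|\Delta y\|$, where $\tau^{q-1}\ell_0<r-m\rho$. Hence $T$ satisfies (2.1) with $\sigma=(r-m\rho-\tau^{q-1}\ell_0)/\rho>0$.

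**Definition 2.3.** Let $K\ge1$. A Lipschitz mapping $F:\mathbb R^d\to\mathbb R^d$ is *$K$-sectorial* if $t|\Delta x|\le K|\Delta F+t\Delta x|$ for all pairs of points and all $t>0$. We write $\mathcal F(d,K)$ for the class of $1$-Lipschitz, $K$-sectorial mappings with a zero in the closed unit ball.

By minimizing $|\Delta x+\Delta F/t|$ over $t$, one sees that this condition is equivalent to
$$
\Delta F\cdot\Delta x\ge-\kappa|\Delta F||\Delta x|,\qquad \kappa=\sqrt{1-K^{-2}}. \tag{2.3}
$$
Since (2.3) is symmetric in $\Delta F$ and $\Delta x$, the mapping $F_t=F+tI$ satisfies
$$
\max\{|\Delta F|,\ t|\Delta x|\}\le K|\Delta F_t|,\qquad t>0. \tag{2.4}
$$
In particular, each $F_t$ is a bi-Lipschitz bijection.

**Lemma 2.4** (see [3]). *Under (H1), if $\rho>0$ and $m\rho<r$, then $R_\rho=(A+\rho M)^{-1}$ is single-valued and $\tau^{q-1}/(r-m\rho)$-Lipschitz on $X$.*

**Lemma 2.5** (see [18]). *There is $c_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q$ for all $x,y\in X$.*

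## 3. The Existence of Solutions

Let $\ell$ be a Lipschitz constant of $x\mapsto N(Q(x),g(x))$. Choose first $\lambda>0$ and then $\rho>0$ so small that $m\rho<r$ and
$$
\theta=(1-q\lambda\gamma+c_q\lambda^q\chi^q)^{1/q}+\frac{\lambda\rho\ell\tau^{q-1}}{r-m\rho}<1 .
$$
This is always possible. By Lemmas 2.4 and 2.5, for every $w\in X$ the mapping
$$
x\longmapsto x-\lambda\big[Q(x)-R_\rho\big(w+\rho u-\rho N(Q(x),g(x))\big)\big] \tag{3.1}
$$
is a $\theta$-contraction. It is a variant of the mapping in [6, Lemma 3.1]. Its fixed point $x(w)$ is characterized by $w\in(A+\rho T)(Q(x(w)))$. Put
$$
F(w)=w-A(Q(x(w))).
$$

**Lemma 3.1.** *Assume (H1) and (H2), and let $K_0=\alpha\tau^{q-1}/r$.*

(i) *The point $x(w)$ solves (2.2) with $u+F(w)/\rho$ in place of $u$. If $x^*$ solves (2.2) and $w^*=A(Q(x^*))$, then $x(w^*)=x^*$ and $F(w^*)=0$.*

(ii) *The mapping $x(\cdot)$ is $\tau^{q-1}/(r\gamma)$-Lipschitz. In the Euclidean norm, $F$ is $\sqrt dK_0$-sectorial and $\sqrt d(1+K_0)$-Lipschitz.*

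*Proof.* Part (i) follows from the characterization of $x(w)$.

For (ii), write $y=Q(x(w))$, so that $F(w)\in\rho T(y)$. For $\mu\ge0$ we have $\Delta w+\mu\Delta F=\Delta A(y)+(1+\mu)\Delta F$. Pairing this with $J_q(\eta(y_1,y_2))$ gives
$$
r\|\Delta y\|\le\tau^{q-1}\|\Delta w+\mu\Delta F\|,\qquad \|\Delta A(y)\|\le K_0\|\Delta w+\mu\Delta F\|.
$$
The case $\mu=0$ yields both Lipschitz bounds. Moreover, $K_0\ge1$ by (H1), and $\Delta w$ is a convex combination of $\Delta A(y)$ and $\Delta w+\mu\Delta F$. Therefore $\|\Delta w\|\le K_0\|\Delta w+\mu\Delta F\|$. Take $\mu=1/t$. □

**Theorem 3.2.** *Assume (H1), and let $T$ be $\sigma$-strongly $\eta$-accretive. Then (2.2) has a unique solution $x^*$, and every $\varepsilon$-solution is within $(1+\tau^{q-1}/(\sigma\gamma))\varepsilon$ of $x^*$.*

*Proof.* Now $\rho\sigma\|\Delta y\|\le\tau^{q-1}\|\Delta F\|$, while $\|\Delta w\|\le\alpha\|\Delta y\|+\|\Delta F\|$. Thus $F$ is bi-Lipschitz and has a zero. Solutions for two right-hand sides satisfy $\sigma\gamma\|\Delta x\|\le\tau^{q-1}\|\Delta u\|$, which proves the other assertions. □

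*Remark 3.3.* Conversely, every sectorial equation is an instance of (2.2). Given $F$ satisfying (2.3), define
$$
\eta(x,y)=x-y+\kappa|x-y|\frac{F(x)-F(y)}{|F(x)-F(y)|}, \tag{3.2}
$$
with the fraction read as $0$ if $F(x)=F(y)$. Then $|\eta(x,y)-(x-y)|\le\kappa|x-y|$, and $F$ is $\eta$-monotone. Hypotheses (H1) and (H2) hold in Euclidean space with $A=Q=g=I$, $M=0$, $u=0$, $N(y,z)=F(y)$, $\tau=1+\kappa$, and $r=1-\kappa$.

## 4. A Recursive Proximal Algorithm

Let $F$ be $1$-Lipschitz and $K$-sectorial. By increasing $K$, we may take it to be an integer. Put $D=100K^3$. The letter $C$ denotes positive constants depending only on $d$ and $K$.

A *task* consists of a mapping $\Phi=F_t-w$ with $t>0$, a tolerance $s>0$, and a point $a$. Its *scale* and *target* are
$$
h=s/t,\qquad E=\{x:|\Phi(x)|\le s\}.
$$
An *answer* is a point $x$ with $|\Phi(x)|\le5Ks$, so answering a task amounts to making an inexact proximal step. The task is *located* if $|\Phi^{-1}(0)-a|\le Dh$. In that case (2.4) shows that $E$ lies within $2Dh$ of $a$.

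For $\Lambda\subset\{1,\dots,d\}$, let $\pi_\Lambda$ denote the coordinate projection. The algorithm rests on the following alternative.

**Lemma 4.1.** *There is $c_0=c_0(d,K)\in(0,1)$ such that, for every task and $1\le k\le d$, at least one of the following holds.*

(i) $\operatorname{vol}(\pi_\Lambda E)\ge c_0h^{d-k+1}$ *for some $\Lambda$ with $|\Lambda|=d-k+1$.*

(ii) $\operatorname{vol}(F_{\mu t}(E))\ge C^{-1}\mu^{d-k}s^d$ *for all $0<\mu\le1$.*

*Proof.* Let $\sigma_i(x)$ be the singular values of the derivative $F'(x)$. By (2.4) and the min–max principle, the $i$th singular value of $F'+tI$ lies between $(\sigma_i+t)/(2K)$ and $\sigma_i+t$. Its determinant is positive, since it never vanishes for $t>0$ and is positive for large $t$.

Let $\phi(y)=\max\{1-|y|,0\}$ and
$$
V(\mu)=s^{-d}\int\phi(\Phi(x)/s)\det(F'(x)+\mu tI)\,dx,\qquad\mu>0.
$$
Expanding $\prod_i(\sigma_i+\mu t)$ gives numbers $a_i\ge0$ such that
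$$
(2K)^{-d}\sum_{i=0}^d a_i\mu^i\le V(\mu)\le\sum_{i=0}^d a_i\mu^i. \tag{4.1}
$$
The mapping $f(y)=\Phi^{-1}(sy)/h$ is $K$-Lipschitz and takes the unit ball onto $E/h$. Since $f'=t(F'+tI)^{-1}$, the substitution $y=\Phi(x)/s$ gives
$$
V(\mu)=\int\phi\det(I+(\mu-1)f')\,dy=\sum_\Lambda(\mu-1)^{|\Lambda|}b_\Lambda,\qquad
b_\Lambda=\int\phi\det\frac{\partial f_\Lambda}{\partial y_\Lambda}\,dy. \tag{4.2}
$$
In particular, $|b_\Lambda|\le C$ and $\sum a_i\ge V(1)=\int\phi$.

We claim that, for $j=|\Lambda|\ge1$,
$$
|b_\Lambda|\le C\operatorname{vol}(\pi_\Lambda E/h)^{1/j}. \tag{4.3}
$$
Take a smooth, compactly supported $\zeta:\mathbb R^j\to[0,1]$ equal to $1$ on the compact set $\pi_\Lambda E/h$. Let $\psi$ be the gradient of its Newtonian potential. Then $\operatorname{div}\psi=\zeta$ and
$$
|\psi(z)|\le C\int\zeta(z')|z-z'|^{1-j}dz'\le C\Big(\int\zeta\Big)^{1/j}.
$$
Integrate by parts in the variables $y_\Lambda$, using the Piola identity, which extends to Lipschitz mappings by mollification. This gives
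$$
b_\Lambda=\int\phi\,(\operatorname{div}\psi)(f_\Lambda)\det\frac{\partial f_\Lambda}{\partial y_\Lambda}\,dy
=-\int\psi(f_\Lambda)\cdot\Big(\operatorname{cof}\frac{\partial f_\Lambda}{\partial y_\Lambda}\Big)\nabla_\Lambda\phi\,dy.
$$
Letting $\int\zeta$ decrease to $\operatorname{vol}(\pi_\Lambda E/h)$ proves (4.3).

Suppose that (i) fails. Since $E/h$ has diameter at most $2K$, all its coordinate projections of dimension greater than $d-k$ have volume at most $Cc_0$. By (4.1)–(4.3), for $\mu\ge1$,
$$
\mu^{d-k+1}\sum_{i>d-k}a_i\le C\mu^{d-k}+Cc_0^{1/d}\mu^d,
$$
with $C$ independent of $c_0$. Choose $\mu$ large and then $c_0$ small, so that $\sum_{i>d-k}a_i\le\frac12\int\phi$. Then $\sum_{i\le d-k}a_i\ge\frac12\int\phi$, and (4.1) yields $V(\mu)\ge C^{-1}\mu^{d-k}$ for $\mu\le1$. Finally, $\operatorname{vol}(F_{\mu t}(E))\ge s^dV(\mu)$ by the area formula. □

A located task is said to have *order $k$* if $k=d$, or if $\operatorname{vol}(\pi_\Lambda E)\ge c_0h^{d-k}$ for some $\Lambda$ with $|\Lambda|=d-k$. We search for its target on a random $k$-dimensional plane, and discard parts of that plane by answering tasks of order $k-1$. Lemma 4.1 will show that few parts resist this treatment.

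Divide $\Omega=a+[-2Dh,2Dh]^d$ into closed cubes of side $h/d$. These form generation $0$, and later generations arise by dyadic subdivision. A cube $S$ of generation $j$ lies within $h_j=2^{-j}h$ of its center $c$. For an integer $l\ge0$, define the *subtask* $(S,l)$ by
$$
\Phi_l(x)=\Phi(x)+\lambda_l(x-c),\qquad \lambda_l=2^{j+l}t,\qquad s'=\frac{2^ls}{5K},\qquad a'=c. \tag{4.4}
$$
Its parameter is $t'=t+\lambda_l$. Since $\lambda_lh_j=2^ls$, its scale satisfies $h_j/(10K)\le h'\le h_j/(5K)$.

**Algorithm 4.2** ($\mathrm{Search}_k$). Fix an integer $n$ with $2^n\ge3dD(1+1/t)$. The same $n$ is used in all recursive calls, in which $t$ only increases. To *check* a point $x$, evaluate $\Phi(x)$ with error at most $s$, and return $x$ if the computed norm is at most $3s$.

Run $\lceil C_2\log n\rceil$ independent trials as follows. Stop as soon as a point is returned, and report failure if none is.

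*Step 1.* Choose $\Lambda$ with $|\Lambda|=d-k$ and $b\in\Omega$ uniformly and independently. Set $L=\{x:\pi_\Lambda x=\pi_\Lambda b\}$. If $k=0$, check $b$ and end the trial. Otherwise, activate the cubes of generation $0$ that meet $L$.

*Step 2.* For $j=0,\dots,n-1$, test each active cube $S$ of generation $j$ by bisection. Start with $l_-=-1$ and $l_+=n$. While $l_+-l_->1$, put $l=\lfloor(l_-+l_+)/2\rfloor$ and call $\mathrm{Search}_{k-1}$ on $(S,l)$.

- If the call fails, put $l_-=l$.
- If it gives $x$ with $|x-c|>4Kh_j$, discard $S$ and end its test.
- If it gives $x$ with $|x-c|\le4Kh_j$, return $x$ when $l=0$, and put $l_+=l$ otherwise.

If $S$ survives its test, activate those of its children that meet $L$.

*Step 3.* Check the centers of the active cubes of generation $n$.

A trial is abandoned once more than $C_1n^2$ cubes have been activated.

**Lemma 4.3.** *For suitable $C_1$ and $C_2$, depending only on $d$ and $K$, $\mathrm{Search}_k$ returns only answers and makes at most $Cn^{2k}(\log n)^{2k+1}$ evaluations. On a task of order $k$, it fails with probability at most $p=2^{-d-1}/n$.*

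*Proof.* We use induction on $k$. A point that passes a check has $|\Phi(x)|\le4s$. A point returned in Step 2 has $|\Phi(x)|\le s+4K\lambda_0h_j\le5Ks$. The cost bound holds because $\mathrm{Search}_0$ makes $O(\log n)$ evaluations, and $\mathrm{Search}_k$ makes $O(n^2\log^2n)$ checks and recursive calls.

Now let the task have order $k$. Then $E\subset\Omega$, and $L$ meets $E$ with probability at least $c_1=c_0(8D)^{-d}$. This settles the case $k=0$ if $C_2$ is large. Suppose that $k\ge1$.

*A cube that meets $E$ is never discarded.* Let $z_l$ be the zero of $\Phi_l$. An answer $x$ to $(S,l)$ satisfies $|\Phi_l(x)|\le\lambda_lh_j$, so by (2.4),
$$
|x-z_l|\le Kh_j. \tag{4.5}
$$
If $y\in S\cap E$, then $|\Phi_l(y)|\le2\lambda_lh_j$ and $|y-z_l|\le2Kh_j$. Thus $|x-c|\le4Kh_j$.

*A cube survives only if a call on a located subtask fails.* The choice of $n$ gives $|\Phi(c)|\le3dD(1+t)h\le2^ns$, so $|z_n-c|\le Kh_j$. By (4.5), the bisection preserves the inequality $|z_{l_+}-c|\le5Kh_j$.

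If $S$ survives, the test ends with $l_+=l+1\ge1$, where the call at $l=l_-$ has failed. Since $\Phi_l(z_{l+1})=-\lambda_l(z_{l+1}-c)$, we have $|z_l-z_{l+1}|\le K|z_{l+1}-c|$. Hence
$$
|z_l-c|\le10K^2h_j\le Dh',
$$
and $(S,l)$ is located.

*Few located subtasks fail to have order $k-1$.* Call such a subtask *bad*. Fix $j$ and $l$, and put $t''=2^lt$, so that $2^{-j-1}\le t''/t'\le1$. By Lemma 4.1, the target $E'$ of a bad subtask satisfies
$$
\operatorname{vol}(F_{t''}(E'))\ge C^{-1}2^{-j(d-k)}(2^ls)^d. \tag{4.6}
$$
Each $E'$ lies within $Dh_j$ of the center of its cube. Thus these targets, and their images under the injective mapping $F_{t''}$, overlap at most $C$ times. For $x\in E'$,
$$
F_{t''}(x)-w-(t''-t)a=\Phi_l(x)-\lambda_l(x-c)+(t''-t)(x-a),
$$
and the right side has norm at most $C2^ls$. All the images therefore lie in one ball of radius $C2^ls$. By (4.6), there are at most $C2^{j(d-k)}$ bad subtasks with these values of $j$ and $l$.

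A given cube of generation $j$ meets $L$ with probability at most $2^{-j(d-k)}$. Summing over $0\le l<n$, the expected number of cubes of generation $j$ that meet $L$ and have a bad subtask is at most $Cn$.

*A trial succeeds with probability at least $c_1/2$.* Ignore the rule for abandoning the trial, and let $Z_j$ count its active cubes of generation $j$. Conditionally on the past, a test contains a failed call on a subtask of order $k-1$ with probability at most $np$. Therefore
$$
\mathbb EZ_{j+1}\le2^d(Cn+np\,\mathbb EZ_j)=2^dCn+\tfrac12\mathbb EZ_j,\qquad Z_0\le C.
$$
It follows that $\mathbb E\sum_{j\le n}Z_j\le Cn^2$. For large $C_1$, Markov's inequality shows that the trial is abandoned with probability at most $c_1/2$.

Suppose that $L$ meets $E$ and the trial is not abandoned. Unless an answer is returned earlier, some cube of generation $n$ meeting $L\cap E$ becomes active. Its center satisfies $|\Phi(c)|\le s+(1+t)h_n\le2s$, and so passes the check. This proves the claim about one trial. For large $C_2$, the probability that all trials fail is at most $p$. □

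**Theorem 4.4.** *Let $F\in\mathcal F(d,K)$ and $0<\varepsilon\le1/4$. With probability at least $3/4$, Algorithm 4.2 finds $x$ with $|F(x)|\le\varepsilon$, using at most*
$$
C\,\big(\log(1/\varepsilon)\big)^{2d}\big(\log\log(1/\varepsilon)\big)^{2d+1}
$$
*evaluations of $F$. All evaluation points have norm at most $C$, and evaluation errors up to $\varepsilon/C$ are allowed.*

*Proof.* Apply $\mathrm{Search}_d$ with $t=s=\varepsilon/(6K^2)$ and $w=a=0$. Then $h=1$, and we may take $n\le C\log(1/\varepsilon)$. A zero $x^*$ of $F$ in the unit ball satisfies $|\Phi(x^*)|\le t$. Hence $|\Phi^{-1}(0)|\le K+1$, and the task has order $d$. By (2.4), any answer satisfies
$$
|F(x)|\le K|\Phi(x)-\Phi(x^*)|\le6K^2t=\varepsilon.
$$
The recursion has depth $d$, so all tolerances are at least $s(5K)^{-d}$. All scales are at most $1$. This gives the last assertion. □

**Theorem 4.5.** *Assume (H1) and (H2), and suppose that (2.2) has a solution with $\|x^*\|\le b_0$, where $b_0>0$ is known. As $\varepsilon\to0$, an $\varepsilon$-solution can be found with probability at least $3/4$ using*
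$$
O\Big(\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big)^{2d+1}\Big)
$$
*evaluations of $A$, $Q$, $g$, $N$, and the resolvent $R_\rho$ fixed in Section 3. The implied constant depends only on $d$, $q$, $c_q$, $b_0$, and the constants in (H1). The kernel $\eta$ is never evaluated.*

*Proof.* Take $F$ from Lemma 3.1. Put $w_0=A(Q(0))$, $b_1=\alpha\chi b_0$, and $L_0=\sqrt d(1+K_0)$. Then $z\mapsto F(w_0+b_1z)/(L_0b_1)$ belongs to $\mathcal F(d,\sqrt dK_0)$. Theorem 4.4, applied with accuracy proportional to $\varepsilon$, gives $w$ with $\|F(w)\|\le\rho\varepsilon$. By Lemma 3.1(i), any point within $\varepsilon$ of $x(w)$ is an $\varepsilon$-solution.

All queries lie at bounded distance from $w^*$, so the corresponding points $x(\cdot)$ are bounded, by Lemma 3.1(ii). Each required approximation is therefore obtained by $O(\log(1/\varepsilon))$ iterations of (3.1), started at $0$. □

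## 5. A Lower Bound for All Algorithms

In this section a query at $x$ may return the whole germ of $F$ at $x$, including any derivatives that exist. Computation between queries is unrestricted.

**Theorem 5.1.** *Let $d\ge1$, $K>1$, $\kappa=\sqrt{1-K^{-2}}$, and*
$$
\log_2(1/\varepsilon)\ge120\,d\log_2(2d/\kappa). \tag{5.1}
$$
*There is a random $F\in\mathcal F(d,K)$, always strongly $\eta$-monotone for the kernel (3.2), with the following property. If a randomized algorithm makes at most $\nu$ queries and outputs $x$ with $|F(x)|\le2\varepsilon$ with probability at least $1/2$, then*
$$
\nu+1\ge\frac12\Big(\frac{\log_2(1/\varepsilon)}{21d}\Big)^d .
$$

In the construction, each coordinate of the solution must be found by binary search. A comparison for coordinate $i$ becomes visible only when the later coordinates are nearly correct, and their correct values change whenever coordinate $i$ moves.

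*Proof.* Put
$$
B=\Big\lceil\frac{\log_2(1/\varepsilon)}{7d}\Big\rceil,\quad
\delta=\frac{2^{-B}}{6d},\quad W=\frac{6Bd}{\delta},\quad
\vartheta=\frac\kappa4,\quad H=\frac{2W}{\vartheta}.
$$
By (5.1), $B\ge17\log_2(2d/\kappa)$. Thus $B\le2^{B/2}$ and $288d^2/\kappa\le2^{B/2}$, so $H=288Bd^22^B/\kappa\le4^B$. Using (5.1) again,
$$
H^{2d+1}\le2^{6dB}<\frac1{2\varepsilon}. \tag{5.2}
$$

*Step 1: the mapping.* Take independent variables $U_{i,z}$, uniform on $[0,1]$, for $1\le i\le d$ and $z\in\mathbb Z^{i-1}$. Interpolate them on the Kuhn triangulation:
$$
\beta_i(y)=\int_0^1U_{i,\lfloor y+s\mathbf 1\rfloor}\,ds,\qquad y\in\mathbb R^{i-1}.
$$
Here $\beta_1$ is a single random number. We have $|\Delta\beta_i|\le\|\Delta y\|_1$. Moreover, $\beta_i(y)$ is a convex combination of at most $i$ variables $U_{i,z}$, all with $\|z-y\|_\infty\le1$.

For $x\in\mathbb R^d$, set
$$
\xi_i=H^ix_i,\qquad P_i(x)=(W^{i-l}\xi_l)_{l<i},\qquad \psi_i(x)=\xi_i-\beta_i(P_i(x)),
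$$
where $P_i$ is also defined for $i=d+1$. Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. Let $\omega$ equal $1$ on $[0,1/2]$, equal $0$ on $[3/4,\infty)$, and be affine between. Starting from $G_{d+1}=0$, define for $i=d,\dots,1$
$$
v_i=\xi_i+2\omega(G_{i+1})\operatorname{sat}(\psi_i/\delta),\qquad G_i=\max\{|v_i|,2G_{i+1}\}. \tag{5.3}
$$
Finally, let $\widehat F=(H^iv_i)_{i\le d}$ and $F=H^{-2d-1}\widehat F$.

If $G_i<1$, then $\omega(G_{i+1})=1$. In that case $\psi_i\ge\delta$ would give $v_i\ge2$, and $\psi_i\le-\delta$ would give $v_i\le-1$. Consequently,
$$
G_i(x)<1\ \Longrightarrow\ G_{i+1}(x)<\tfrac12\ \text{ and }\ |\psi_i(x)|<\delta. \tag{5.4}
$$
Also $G_i=\max_{l\ge i}2^{l-i}|v_l|$, so (5.2) gives
$$
|F(x)|\le2\varepsilon\ \Longrightarrow\ G_1(x)<1. \tag{5.5}
$$

*Step 2: membership in the class.* For any two points, (5.3) gives
$$
\Delta v_i=\Delta\xi_i+b_i(\Delta\xi_i-\Delta\beta_i)+H^{-i}e_i,
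$$
where $0\le b_i\le2/\delta$ and $|e_i|\le8H^i|\Delta G_{i+1}|$. With $f_i=H^{-i}b_i\Delta\beta_i/(1+b_i)$, this becomes
$$
\Delta\widehat F_i-e_i=(1+b_i)H^{2i}(\Delta x_i-f_i). \tag{5.6}
$$
The error terms satisfy
$$
|e_i|\le4\sum_{l>i}(2/H)^{l-i}|\Delta\widehat F_l|,\qquad
|f_i|\le\sum_{l<i}(W/H)^{i-l}|\Delta x_l|.
$$
Young's convolution inequality yields $|e|\le\vartheta|\Delta\widehat F|$ and $|f|\le\vartheta|\Delta x|$. By (5.6), $(\Delta\widehat F-e)\cdot(\Delta x-f)\ge0$, and the diagonal factors lie between $H^2$ and $3H^{2d}/\delta$. Hence
$$
\Delta F\cdot\Delta x\ge-3\vartheta|\Delta F||\Delta x|,\qquad
H^{-2d-1}|\Delta x|\le|\Delta F|\le|\Delta x|.
$$
Thus $F$ is $K$-sectorial and bi-Lipschitz. It is strongly $\eta$-monotone, since $\Delta F\cdot\eta\ge\vartheta|\Delta F||\Delta x|$. At its zero, (5.4) gives $|x_i|\le2H^{-i}$ for all $i$. Therefore $F\in\mathcal F(d,K)$.

*Step 3: the quantities to be counted.* Fix the random choices of the algorithm, and count its output as one more query. For $1\le i\le d+1$, let $\nu_i$ be the largest size of a set of queries with $G_i<1$ whose images under $P_i$ are pairwise more than $6B$ apart. All distances between such images are taken in the maximum norm.

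Then $\nu_{d+1}\le\nu+1$, and success implies $\nu_1\ge1$ by (5.5). It suffices to prove
$$
\mathbb E\nu_i\le\frac3B\,\mathbb E\nu_{i+1},\qquad1\le i\le d, \tag{5.7}
$$
because this bounds the probability of success by $(3/B)^d(\nu+1)$.

Fix $i$ and condition on all $\beta_l$ with $l\ne i$. Now $G_{i+1}$ is a known function, and $F$ depends on $\beta_i$ only through $v_i$. A query with $G_{i+1}\ge1$ reveals nothing about $\beta_i$.

Go through the remaining queries in order. Call one a *leader* if its image under $P_{i+1}$ is more than $6B$ from those of all earlier leaders. Assign each other query to the first leader within that distance, and each leader to itself. The number $Y$ of leaders is at most $\nu_{i+1}$. Since $P_{i+1}=W(P_i,\xi_i)$, a query and its leader satisfy
$$
\|\Delta P_i\|_\infty\le\delta/d,\qquad|\Delta\xi_i|\le\delta/d,\qquad|\Delta\psi_i|\le\delta. \tag{5.8}
$$

Mark a leader $+$ if $\psi_i\ge3\delta$, mark it $-$ if $\psi_i\le-3\delta$, and mark it a *hit* otherwise. At a hit $x$, reveal all $U_{i,z}$ with $\|z-P_i(x)\|_\infty\le2$.

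The marks and the revealed variables determine the whole run. Indeed, by (5.8), the mark $\pm$ forces $\operatorname{sat}(\psi_i/\delta)=\pm1$ near every query assigned to that leader. After a hit, $\psi_i$ is known near every query assigned to it.

Call a leader *fresh* if its image under $P_i$ is more than $3$ from those of all earlier hits. Let $Z$ be the number of fresh hits.

*Step 4: fresh hits are rare.* Consider an auxiliary run in which each mark is replaced by an independent uniform guess among the three possibilities. A guessed hit reveals the true variables, and freshness refers to guessed hits. The algorithm receives the replies computed from this information. It is stopped if they fit no instance.

At a fresh leader $x$, none of the variables entering $\beta_i(P_i(x))$ has been revealed, and one of them has weight at least $1/d$. Given the past and the current guess, the probability that $|\psi_i(x)|<3\delta$ is therefore at most $6d\delta=2^{-B}$.

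Form the product of the factors $2^B\mathbf 1\{|\psi_i(x)|<3\delta\}$ over all fresh guessed hits. Each factor has conditional mean at most $1$, and is determined by the variables revealed up to and including its own step. Thus the product has mean at most $1$.

Given $\beta_i$, the guesses reproduce the true run with probability $3^{-Y}$, and the product then equals $2^{BZ}$. Hence $\mathbb E[3^{-Y}2^{BZ}]\le1$, and Jensen's inequality gives
$$
B\,\mathbb EZ\le(\log_23)\,\mathbb EY\le2\,\mathbb EY. \tag{5.9}
$$

*Step 5: conclusion.* Let $x$ be a query with $G_i(x)<1$. By (5.4) and (5.8), it has a leader, which is a hit whose image under $P_i$ is within $1$ of $P_i(x)$. From a hit that is not fresh, we may pass to an earlier hit within distance $3$. Repeating this, we find that the ball of radius $3B$ about $P_i(x)$ contains the image of a fresh hit or the images of $B$ distinct hits.

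The balls belonging to the queries counted by $\nu_i$ are disjoint, so $\nu_i\le Z+Y/B$. Together with (5.9) and $Y\le\nu_{i+1}$, this proves (5.7). □

*Remark 5.2.* By Remark 3.3, these equations are instances of (2.2), and their $\varepsilon$-solutions satisfy $|F(x)|\le2\varepsilon$. A value of $\eta$ can be computed from two values of $F$. Up to a factor of two, the lower bound therefore applies to every method for (2.2) that accesses $N$ and $\eta$ by evaluation, even if it knows $A$, $Q$, $g$, and $M$ completely.

*Remark 5.3.* For $K=1$, the ellipsoid method applied to $F+(\varepsilon/2)I$ needs only $O(d^2\log(1/\varepsilon))$ evaluations. For each fixed $K>1$, Theorem 5.1 gives a bound at least exponential in $d$ already for an accuracy with $\log(1/\varepsilon)=O(d\log(2d))$. Hence $\mathcal F(d,K)$ can be solved with a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$ if and only if $K=1$.
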